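# Bounding Loss of Load with Confidential Capacity Payments and Charges under Market Power: A Lottery Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

When capacity payments differ across suppliers, should each supplier be told what its rivals are offered? We study this question in the merit-order investment game of Bichuch, Hobbs and Song, with no pre-existing capacity and with per-MW payments below investment cost. The operator holds a lottery and reveals to each supplier only its own result. Winners receive a capacity payment. Losers face terms that make investment unprofitable, which requires a charge unless the price cap is low. For $N$ risk-neutral suppliers with a common marginal cost, one lottery keeps the loss-of-load probability below $6N^2\,2^{-N}$ in every equilibrium, for every load distribution. No scheme can guarantee less than $2^{-N}$, and published payments cannot guarantee less than $1$. For arbitrary marginal costs, independent coin flips give a guarantee that is still exponential in $N$, with a much smaller exponent. Risk aversion adds a tail probability of the load to that bound.

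**Keywords:** Capacity Payment, Resource Adequacy, Market Power, Information Design, Population Uncertainty

**JEL Classification codes:** C72, D82, L94

**Highlights:**

- Reliability guarantees that use no load data and hold in all equilibria
- Optimal rate $2^{-N}$, up to a factor $6N^2$, for risk-neutral suppliers with a common marginal cost
- An exponential guarantee for every merit order, with a tail correction for risk aversion

# 1 Introduction

Many power markets pay generators for installed capacity because capped energy prices do not support enough investment. Under perfect competition, a payment equal to the "missing money" restores the desired reliability [14]. A strategic investor, however, knows that each megawatt it adds shortens the periods of scarcity in which its other megawatts earn high prices. It may therefore hold back even when capacity is almost free.

The effect of such behavior on investment is analyzed in [10][16]. Capacity certificates can correct it when the regulator knows how much capacity to require [8]. Bichuch, Hobbs and Song [1] instead let a system operator (SO) choose a separate per-MW payment for each risk-averse supplier, and find numerically that discrimination benefits consumers. Their SO knows the load distribution and selects its preferred equilibrium, and all payments are common knowledge.

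Once payments are individual, they can also be private. We ask what the SO gains by not publishing them. We judge a scheme by its worst equilibrium, which is the pessimistic criterion left aside in [1, Remark 3], and by its worst load distribution. For risk-neutral suppliers with a common marginal cost, and with charges allowed, confidentiality improves the best guaranteed loss-of-load probability from $1$ to $2^{-N}$, up to a polynomial factor.

The reason is simple. A supplier that does not know how many rivals are building cannot aim at the edge of scarcity. Suppose that having one rival fewer is always more than half as likely. Then the smallest supplier gains by doubling its capacity, unless scarcity has already become exponentially rare.

The closest earlier work concerns Cournot markets with an exogenously uncertain number of firms. Independent inactivity is considered in [6]. De Sinopoli et al. [2] show that with a Poisson number of identical firms, linear demand, zero cost and at least three firms on average, every equilibrium overproduces relative to the deterministic market. A related effect of demand uncertainty appears in [7]. Thus the idea that such uncertainty encourages production is not ours. Concealing the number of bidders is studied in [9], and the use of private random contracts to remove bad equilibria in a team is due to [4]. Taxes and subsidies that tolerate imprecise knowledge of demand are designed in [3]. To our knowledge, none of this literature gives a bound valid for all demand curves and all equilibria, identifies the best exponential rate, or treats a merit order.

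Section 2 sets up the game. Section 3 proves the guarantees, the lower bound and a bound on consumer payments, with auxiliary proofs in Appendix A. Section 4 evaluates the bounds, and Section 5 discusses their limitations.

# 2 Model Description

We write $a^+:=\max\{a,0\}$ and $\mathbb I_A$ for the indicator of an event $A$. Logarithms are natural.

## 2.1 Load, Dispatch and Profits

There are $N\ge2$ suppliers, with marginal costs $G_1\le\dots\le G_N$ below the price cap $M=:G_{N+1}$. They own no capacity initially, as in the numerical study of [1]. Supplier $j$ builds $K_j\ge0$ at unit cost $F_j>0$ and receives the unit payment $C_j$, both expressed per unit of time. The load $D$ is an arbitrary real random variable. Define

$$S_l:=\sum_{i\le l}K_i,\quad T_l:=D-S_l,\quad \Delta_l:=G_{l+1}-G_l,\quad \Delta:=M-G_1,\quad \varepsilon:=\frac{G_N-G_1}{M-G_1}.$$

The spot price is $G_l$ for the first $l$ with $S_l>D$, and $M$ if there is no such $l$. Supplier $j$'s margin per MW and its profit are therefore

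$$Y_j:=\sum_{l\ge j}\Delta_l\,\mathbb I_{\{T_l\ge0\}},\qquad \Pi_j:=K_j(Y_j+C_j-F_j).$$

It maximizes $\mathbb E\,U_j(\Pi_j)$, where $U_j(y):=(1-e^{-\gamma_jy})/\gamma_j$, or $U_j(y):=y$ if $\gamma_j=0$. Let $\gamma:=\max_j\gamma_j$. The loss-of-load probability is

$$\rho:=\mathbb P(D>S_N),$$

taken over both the load and any randomness in investment.

**Remark 1.** *With a common discount rate $r$ and horizon $H$, the game of [1] is obtained by letting $D$ be the load at a time drawn with density proportional to $e^{-rt}$. Undiscounted time averages differ from our probabilities by a factor of at most $e^{rH}$.*

## 2.2 Payment Schemes

A *scheme* is a random vector of messages, one per supplier, which takes finitely many values and is independent of $D$. Supplier $j$'s message determines its payment $C_j<F_j$. The upper limit on payments is that of [1]; unlike [1], we also allow negative payments, which we call charges.

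The SO commits publicly to the distribution of messages. Each supplier observes only its own message, and all invest simultaneously. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed. Payments are *public* if the messages are constant. For given costs, cap and risk attitudes, the SO's best guarantee is

$$\rho_N^*:=\inf_{\text{schemes}}\ \sup_{\text{load distributions}}\ \sup_{\text{equilibria}}\ \rho .$$

Our upper bounds use *lotteries*, which have two messages. Fix $\eta\in(0,1)$. A *winner* is paid $C_j=F_j-\eta(M-G_j)$. A *loser* is paid less than $F_j-(M-G_j)$, and so builds nothing. A zero payment serves this purpose if $M-G_j<F_j$. We use two ways to select the winners.

- **Geometric lottery**, with ratio $b\in(1,2)$. Draw $\nu\in\{1,\dots,N\}$ with $\mathbb P(\nu=n)$ proportional to $b^n/n$. Then choose a uniformly random set of $\nu$ winners.
- **Coin lottery.** Each supplier wins independently with probability $1/2$.

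# 3 Mathematical Results

## 3.1 Suppliers' Equilibrium

We first record that statements about all equilibria are never vacuous.

**Lemma 3.1.** *Every scheme has an equilibrium. Every point in the support of an equilibrium strategy is a best response.*

*Proof.* Deferred to Appendix A. □

Next is an elementary benchmark for public payments.

**Proposition 3.2.**

1. *Let $D\sim\mathcal N(\mu,\sigma^2)$, and fix $N$. As $\mu/\sigma\to\infty$, we have $\rho\to1$ uniformly over costs, caps, risk attitudes, public payments and pure equilibria.*
2. *Let marginal costs be equal, and let $D$ be uniform on $[1,1+1/N]$. Every vector of public payments has a pure equilibrium with $\rho=1$. If $\Delta\ge\max_jF_j$, so does every scheme without charges.*

*Proof.* Deferred to Appendix A. □

Part 2 also applies to each draw of a lottery whose results are published, so randomness and charges do not suffice without secrecy. Part 1 conflicts with the assertion of [1, Theorem 3.11] that a high enough cap makes any standard feasible. We use no theorem of [1].

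Now fix an equilibrium of a lottery. Let $L_j$ be an independent random index with $\mathbb P(L_j=l)=\Delta_l/(M-G_j)$ for $j\le l\le N$, and put

$$R_j:=T_{L_j}+K_j,\qquad \psi_j(x):=\mathbb P(R_j\ge x\mid j\text{ wins}).$$

The residual load $R_j$ does not involve $j$'s own capacity. A winner that builds $x$ earns the expected margin $(M-G_j)\psi_j(x)$.

**Lemma 3.3.** *Let $K$ be a best response of winner $j$. For $x>0$ and $\delta\ge\gamma\Delta x$,*

$$x\big(e^{-\delta}\psi_j(x)-e^{\delta}\eta\big)\le K\big(\psi_j(K)-\eta\big).$$

*Proof.* Deferred to Appendix A. □

Section 3.2 applies this inequality to the smallest supplier only. Section 3.3 applies it to all small suppliers and adds up their effects along the merit order. Section 3.4 turns to optimality and cost.

## 3.2 The Geometric Lottery

**Theorem 3.4** (Reliability, Geometric Lottery)**.** *Let $0\le\delta<\log(2/b)$, and define*

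$$\pi_1:=\frac{b-1}{b^N-1},\qquad \zeta:=\frac{2\pi_1+be^{\delta}\big((2e^{\delta}-1)\eta+\varepsilon\big)}{2-be^{\delta}}.$$

*For every load distribution, every equilibrium of the geometric lottery and every $m\in\{1,\dots,N\}$,*

$$\rho\le\max\Big\{\mathbb P(\nu<m)+\frac Nm\,\zeta,\ \ \mathbb P(2\gamma\Delta D>\delta\nu)\Big\}. \tag{1}$$

*In particular, for risk-neutral suppliers,*

$$\rho\le N\,\frac{2\pi_1+b(\eta+\varepsilon)}{2-b}. \tag{2}$$

*Proof.* Let $X_1,\dots,X_N$ be independent draws from the strategies that the suppliers use when they win. Let $k$ be the smallest point in the union of their supports, and let it belong to supplier $j$. By Lemma 3.1, $k$ is a best response of $j$.

If $2k\gamma\Delta>\delta$, then $S_N\ge\nu k$ gives $\rho\le\mathbb P(2\gamma\Delta D>\delta\nu)$. Assume from now on that $2k\gamma\Delta\le\delta$.

Given $\nu=n$, supplier $j$ wins with probability $n/N$. Hence

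$$\pi_n:=\mathbb P(\nu=n\mid j\text{ wins})=b^{n-1}\pi_1,\qquad \mathbb P(\nu=n)=\frac{\mathbb E\nu}{n}\,\pi_n\le\frac Nn\,\pi_n. \tag{3}$$

Order the rivals of $j$ uniformly at random, and let $V_n$ be the sum of $X_i$ over the first $n-1$ of them. By the choice of $k$,

$$V_{n+1}\ge V_n+k\qquad(n<N). \tag{4}$$

Put $\phi(x):=\sum_n\pi_n\,\mathbb P(D\ge V_n+x)$. This is the probability defining $\psi_j(x)$, conditioned on $L_j=N$. Other values of $L_j$ give a weakly larger probability, and their total weight is $(G_N-G_j)/(M-G_j)\le\varepsilon$. Thus $\phi\le\psi_j\le\phi+\varepsilon$.

We claim that

$$Z:=\sum_n\pi_n\,\mathbb P(D>V_n+k)\le\zeta. \tag{5}$$

If $k=0$, Lemma 3.3 gives $\phi(x)\le e^{2\gamma\Delta x}\eta$ for every $x>0$. Letting $x\downarrow0$ yields $Z\le\eta\le\zeta$.

If $k>0$, Lemma 3.3 with $K=k$ and $x=2k$ gives

$$2e^{-\delta}\phi(2k)\le\phi(k)+\varepsilon+(2e^\delta-1)\eta .$$

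By (4), doubling $j$'s capacity removes no more scarcity than adding one more rival. Therefore

$$\phi(2k)\ge\sum_{n<N}\pi_n\,\mathbb P(D\ge V_{n+1}+k)\ge\frac{\phi(k)-\pi_1}{b}.$$

The last two displays imply $\phi(k)\le\zeta$. Since $Z\le\phi(k)$, claim (5) follows.

Finally, condition on $\nu=n$. Total capacity is distributed as $V_n+X_j$ if $j$ wins, and as $V_{n+1}$ if $j$ loses. Both are at least $V_n+k$. By (3) and (5),

$$\rho\le\sum_n\mathbb P(\nu=n)\,\mathbb P(D>V_n+k)\le\mathbb P(\nu<m)+\frac Nm\zeta .$$

For (2), take $\delta=0$ and $m=1$. □

## 3.3 Arbitrary Merit Orders

The term $\varepsilon$ in Theorem 3.4 vanishes for a common marginal cost, and is small under a high cap. In general, however, a supplier may earn most of its margin when a more expensive rival sets the price, and care little about scarcity. The coin lottery handles this case.

Fix an equilibrium of the coin lottery. Let $\xi_j=1$ if $j$ wins and $\xi_j=-1$ otherwise. The pairs $(\xi_j,K_j)$ and the load are mutually independent, so $R_j$ is independent of $(\xi_j,K_j)$.

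We need two lemmas. The first shows that a small best response removes a fixed fraction of a truncated square root of the residual load.

**Lemma 3.5.** *Let $k>0$ satisfy $40k\gamma\Delta\le1$, and let $w_k(t):=\min\{1,\sqrt{t^+/(3k)}\}$. If $K\le k$ is a best response of winner $j$, then*

$$\mathbb E\,w_k(R_j)-\mathbb E\,w_k(R_j-K)\ge\tfrac1{10}\big(\mathbb E\,w_k(R_j)-4\eta\big).$$

The second shows that many suppliers can have such an effect only if shortfalls are rare. Its first inequality is the standard level-1 inequality (see [5][15]). Its second extends that inequality to a merit order, with the same constant.

**Lemma 3.6.** *Let $w:\mathbb R\to[0,1]$ be nondecreasing, let $m_l:=\mathbb E\,w(T_l)$, and suppose $m_N>0$. For $j\le l$, define*

$$\beta_{jl}:=-\frac{\mathbb E[\xi_jw(T_l)]}{m_l},\qquad \beta_j:=-\frac{\mathbb E[\xi_jw(T_{L_j})]}{\mathbb E\,w(T_{L_j})}.$$

*Then $\sum_j\beta_{jN}^2\le2\log(1/m_N)$ and $\sum_j\beta_j^2\le2\log(1/m_N)$.*

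Both lemmas are proved in Appendix A.

**Theorem 3.7** (Reliability, Arbitrary Merit Order)**.** *For all costs, caps and load distributions, every equilibrium of the coin lottery satisfies*

$$\rho\le140\,\eta+7e^{-N/2000}+\mathbb P(800\,\gamma\Delta D>N).$$

*Proof.* We may assume $\rho>140\eta$ and $\rho>7e^{-N/2000}$. Let

$$k_1:=\inf\{x>0:\mathbb P(T_N>x)\le\rho/4\}.$$

Then $0<k_1<\infty$ and

$$\mathbb P(T_N>k_1)\le\rho/4\le\mathbb P(T_N\ge k_1). \tag{6}$$

Put $k_0:=1/(40\gamma\Delta)$, with $k_0=\infty$ if $\gamma=0$. Let $k:=\min\{k_0,k_1\}$ and $s_j:=\mathbb P(K_j\le k\mid j\text{ wins})$.

*Step 1: many winners build more than $k$.* Since $R_j\ge T_N$, (6) gives

$$a_j:=\mathbb E\,w_k(R_j)\ge\mathbb E\,w_k(T_N)\ge\frac{\rho}{4\sqrt3}\ge\frac\rho7>20\eta .$$

By Lemma 3.5, each best response $K\le k$ lowers $a_j$ by at least $2a_j/25$. Larger capacities do not raise it. Hence

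$$-\mathbb E[\xi_jw_k(T_{L_j})]=\tfrac12\big(a_j-\mathbb E[w_k(R_j-K_j)\mid j\text{ wins}]\big)\ge\frac{s_ja_j}{25}.$$

As $\mathbb E\,w_k(T_{L_j})\le a_j$, we obtain $\beta_j\ge s_j/25$ for $w=w_k$. Lemma 3.6 now gives

$$\sum_js_j^2\le1250\log(7/\rho)<\frac{5N}8 .$$

By the Cauchy–Schwarz inequality, $\sum_js_j<4N/5$. That is,

$$\sum_j(1-s_j)>N/5. \tag{7}$$

*Step 2: $k=k_0$.* Suppose that $k=k_1$. Fix $j$ and let $R:=T_N+K_j$, which is independent of $(\xi_j,K_j)$. Clearly $\mathbb P(R>0)\ge\rho$. Since $R=T_N$ when $j$ loses, (6) gives $\mathbb P(R>k)\le\rho/2$. For $w(t)=\mathbb I_{\{t>0\}}$ it follows that

$$\beta_{jN}=\frac{\mathbb P(R>0)-\mathbb P(R>K_j\mid j\text{ wins})}{2\rho}\ge\frac{1-s_j}4 .$$

By (7), Cauchy–Schwarz and Lemma 3.6,

$$\frac N{25}<\sum_j(1-s_j)^2\le32\log(1/\rho)<\frac{32N}{2000},$$

which is a contradiction. Thus $k=k_0<\infty$.

*Step 3.* The number of suppliers with $K_j>k_0$ is a sum of independent indicators, and by (7) its mean exceeds $N/10$. By Hoeffding's inequality, it is at most $N/20$ with probability at most $e^{-N/200}$. Otherwise $S_N>Nk_0/20$. Therefore

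$$\rho\le e^{-N/200}+\mathbb P(800\,\gamma\Delta D>N),$$

which implies the claim. □

The last term is zero under risk neutrality. For fixed $\gamma\Delta$ and the Gaussian loads of [1], whose means and variances are bounded, it decays faster than exponentially in $N$. The constants are not optimized, and this theorem is informative only for large $N$.

## 3.4 SO's Optimization

More elaborate messages and payments cannot improve on the base $2$.

**Theorem 3.8** (Optimal Guarantee)**.** *For risk-neutral suppliers with arbitrary costs and cap,*

$$2^{-N}\le\rho_N^*\le\min\big\{N^2(6\cdot2^{-N}+\varepsilon),\ 7e^{-N/2000}\big\}.$$

*In particular, $2^{-N}\le\rho_N^*\le6N^2\,2^{-N}$ for a common marginal cost. The lower bound holds for one fixed load distribution, and hence even if the SO knows it.*

*Proof.* In (2), take $b=2N/(N+1)$ and $\eta=2^{-N-1}$. Since $\pi_1\le b^{1-N}$,

$$\frac{2\pi_1}{2-b}\le N(1+1/N)^N\,2^{1-N}\le2eN\,2^{-N},\qquad \frac b{2-b}=N.$$

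This gives the first upper bound, because $2e+\frac12<6$. The second follows from Theorem 3.7 as $\eta\downarrow0$.

For the lower bound, let $D$ take positive integer values, with $\mathbb P(D\ge n)=2^{1-n}$. Fix any scheme, and take an equilibrium of the finite game in which capacities are restricted to $\{0,1\}$.

Consider a supplier whose message gives it the net cost $c:=F_j-C_j>0$. Let $a$ be its expected margin if it builds one unit. Its rivals build integer amounts and $D$ is memoryless, so building $x\in(n-1,n]$ yields the expected margin $2^{1-n}a$. Because $n2^{1-n}\le1$, its expected profit satisfies

$$x(2^{1-n}a-c)\le\max\{0,\ n(2^{1-n}a-c)\}\le\max\{0,\ a-c\}.$$

The restricted equilibrium is therefore an equilibrium of the full game. It has $S_N\le N$, so $\rho\ge\mathbb P(D>N)=2^{-N}$. □

One may worry that the lottery buys reliability by overbuilding. In a large market with one technology, a fixed standard can be met at close to competitive cost, provided the tail of the load is light. Let $B:=\mathbb E\sum_jK_j(C_j+Y_j)$ be the consumers' expected payment for capacity and energy, net of generation costs.

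**Theorem 3.9** (Consumer Payments)**.** *Let all suppliers have the same marginal cost and the same investment cost $F$, with risk aversion at most $\gamma$. Fix $0<\eta<\bar\rho<1$ with $\bar\rho\Delta\le F$. Let $D$ be atomless and integrable, and let $Q\ge0$ satisfy $\mathbb P(D>Q)=\bar\rho$. There is $N_0$ such that, for $N\ge N_0$, every equilibrium of the geometric lottery with $b=1+N^{-1/2}$ satisfies*

$$\rho\le\bar\rho,\qquad B\le\frac{\bar\rho}{\eta}\,F\;\mathbb E[D\mid D>Q].$$

*If $\gamma=0$, then $N_0$ depends only on $\eta$ and $\bar\rho$.*

*Proof.* Use (1) with $\delta=N^{-1/2}$ and $m=\lceil N-N^{3/4}\rceil$. Then $\zeta\to\eta$ and $N/m\to1$. By (3), $\mathbb P(\nu<m)\le Nb^{m-1-N}\to0$. The second entry of the maximum is zero if $\gamma=0$. In general it is at most

$$\mathbb P(\nu<m)+\mathbb P\big(2\gamma\Delta D>m/\sqrt N\big)\to0 .$$

Thus $\rho\le\bar\rho$ for large $N$.

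Put $J:=\mathbb E[S_N\mathbb I_{\{D\ge S_N\}}]$. Each supplier can build nothing, and $U_j(y)\le y$, so expected profits are nonnegative. Summing them gives $\eta\,\mathbb ES_N\le J$. Consequently

$$B=(F-\eta\Delta)\,\mathbb ES_N+\Delta J\le FJ/\eta .$$

Since $D$ is atomless and independent of $S_N$, we have $\mathbb P(D\ge S_N)=\rho\le\bar\rho$. Therefore

$$J\le\mathbb E[D\,\mathbb I_{\{D\ge S_N\}}]\le\bar\rho Q+\mathbb E(D-Q)^+=\bar\rho\,\mathbb E[D\mid D>Q].\qquad\square$$

For comparison, a planner who knows the load distribution and builds $Q$ spends $FQ$. As $\eta\uparrow\bar\rho$, the winners' payment tends to the competitive missing-money payment $F-\bar\rho\Delta$.

Finally, the charges can be dropped if the SO may select the equilibrium, as it does in [1].

**Proposition 3.10.** *Let marginal costs be equal, and take an equilibrium of the geometric lottery with $\max\{\eta,3N\rho\}\le\min_jF_j/\Delta$. It remains an equilibrium when losers are paid zero. All payments then lie in $[0,F_j)$.*

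*Proof.* Deferred to Appendix A. □

# 4 Numerical Examples

We evaluate the bounds for risk-neutral suppliers with a common marginal cost and the standard $\bar\rho=2.7\times10^{-4}$, or one day in ten years.

Consider a Gaussian load with $\mu=4175$ MW and $\sigma=735$ MW. This roughly matches the mean load and required capacity implied by Tables 2–3 of [1]. Under public payments, inequality (8) in Appendix A shows that a pure equilibrium satisfies $S_Nh(S_N)\le N$, where $h$ is the hazard rate of the load. Meeting the standard thus requires

$$N\ge3.71\,(\mu/\sigma+3.46),$$

or at least $34$ suppliers. With $\sigma=200$ MW it requires at least $91$.

The geometric lottery with $N=23$, $b=1.9$ and $\eta=2\times10^{-7}$ gives $\rho<2.5\times10^{-4}$ by (2). This holds for every load distribution and every equilibrium.

With $N=26$, $b=1.9$ and $\eta=2\times10^{-8}$, the bound is $\rho<3.7\times10^{-5}$. The natural gas costs and price cap of [1] give $F/\Delta>4\times10^{-3}>3N\rho$. By Proposition 3.10, these equilibria survive without charges.

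In both examples, winners recover nearly all of their investment cost from the payment. The cost guarantee of Theorem 3.9 requires a larger market.

# 5 Conclusions

Whether differentiated capacity payments are published can decide whether they guarantee any reliability. For risk-neutral suppliers with a common marginal cost, a confidential lottery with charges attains the best possible exponential rate, $2^{-N}$, without load data. An exponential guarantee persists for every merit order, up to a tail term under risk aversion.

The results require the SO to know the costs and to commit to the lottery. Suppliers must own no prior capacity, and must be unable to prove their draws to one another before investing. The guarantee is also an average over the draw, so a rare draw leaves the system short. We have not determined the best exponent for widely separated marginal costs.

# Appendix A Proofs of Lemmas and Propositions

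*Proof (Lemma 3.1).* Treat each supplier–message pair as a player. Net costs are at least some $c>0$. Any $x>0$ with $\Delta\,\mathbb P(D\ge x)<c$ is strictly worse than building nothing, so we may restrict capacities to a compact interval.

We use the following result [11][12]. Suppose a game has compact metric strategy sets and bounded Borel payoffs whose sum is upper semicontinuous. Then it has a mixed equilibrium if it is *uniformly payoff secure*. This means that for each action $x$ of a player and each $\alpha>0$, there is an action $\bar x$ such that every rival profile $y$ has a neighborhood on which $u(\bar x,\cdot)\ge u(x,y)-\alpha$.

Our payoffs are jointly upper semicontinuous, because the indicators $\mathbb I_{\{D\ge S_l\}}$ are. For security, take $\bar x=0$ if $x=0$. Otherwise take $\bar x=x-t$ with $t>0$ small. If each rival action moves by at most $t/N$, then no $S_l$ with $l\ge j$ increases. The margin $Y_j$ does not fall, and the payoff falls by $O(t)$, uniformly in $y$.

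Against mixed rivals, the payoff is still upper semicontinuous in the player's own action. Its set of maximizers is closed and has full equilibrium probability, so it contains the support. □

*Proof (Proposition 3.2).* 1. Let $f$ and $h$ be the density and hazard rate of $D$, and let $c:=F_j-C_j>0$. Against pure rivals, supplier $j$'s payoff from building $x$ is

$$u(x)=U_j(-cx)+\sum_{l\ge j}v_l(x)\,\mathbb P(D\ge S_l-K_j+x),$$

where $v_l(x):=U_j\big(x(G_{l+1}-G_j-c)\big)-U_j\big(x(G_l-G_j-c)\big)\ge0$. Concavity gives $yU_j'(y)\le U_j(y)$. If $K_j>0$, then

$$\begin{aligned}0=K_ju'(K_j)&=\mathbb E[\Pi_jU_j'(\Pi_j)]-K_j\sum_{l\ge j}v_l(K_j)f(S_l)\\&\le U_j(-cK_j)+\sum_{l\ge j}v_l(K_j)\,\mathbb P(D\ge S_l)\big(1-K_jh(S_l)\big).\end{aligned}$$

Since $U_j(-cK_j)<0$, we conclude that

$$K_jh(S_l)\le1\quad\text{for some }l\ge j\text{ with }\Delta_l>0. \tag{8}$$

This also holds if $K_j=0$. As $h$ is increasing, $K_jh(S_j)\le1$.

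Put $y_j:=(\mu-S_j)/\sigma$ and $g(y):=y+1/h_0(-y)$, where $h_0$ is the standard normal hazard rate. Then $y_{j-1}\le g(y_j)$. Since $g$ is increasing, $\mu/\sigma\le g^{\circ N}(y_N)$. Hence $y_N\to\infty$ uniformly, and $\rho=\Phi(y_N)\to1$, where $\Phi$ is the standard normal distribution function.

2. Let the $n$ suppliers with $F_j-C_j\le\Delta$ each build $1/n$, and let the others build nothing. The latter cannot profit from building. Each of the former earns a riskless nonnegative profit, which it cannot raise by building less. Building $1/n+s$ gives expected energy revenue, net of generation cost, of

$$\Delta(1/n+s)(1-Ns)^+\le\Delta/n,$$

at a higher investment cost. By concavity of $U_j$, this does not pay. Since $S_N\le1$, we have $\rho=1$. If there are no charges and $\Delta\ge\max_jF_j$, the same profile with $n=N$ works for all messages. □

*Proof (Lemma 3.3).* Let $Y(x)$ be the margin from building $x$, and let $c:=\eta(M-G_j)$. On $[-x\Delta,x\Delta]$ we have $e^{-\delta}\le U_j'\le e^\delta$. Hence

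$$U_j\big(xY(x)-xc\big)\ge e^{-\delta}xY(x)-e^\delta xc,\qquad U_j\big(KY(K)-Kc\big)\le KY(K)-Kc .$$

Take expectations given that $j$ wins, use the optimality of $K$, and divide by $M-G_j$. □

*Proof (Lemma 3.5).* We drop the indices $j$ and $k$ from $R_j$, $\psi_j$ and $w_k$. With $A:=e^{1/10}$, Lemma 3.3 gives

$$\psi(x)\le AK\psi(K)/x+A^2\eta\qquad(0<x\le4k). \tag{9}$$

If $K=0$, then $\mathbb E\,w(R)\le A^2\eta$, and the claim is immediate.

Let $K>0$ and $q:=\psi(K)\sqrt{K/(3k)}$. Using (9) and $\int_0^\infty x^{-1/2}(K+x)^{-1}dx=\pi/\sqrt K$, we get

$$\mathbb E\,w(R-K)=\int_0^{3k}\frac{\psi(K+x)}{2\sqrt{3kx}}\,dx\le\frac\pi2Aq+A^2\eta\le\frac74q+\frac54\eta .$$

For $K\le t<3K$ we have $w(t)-w(t-K)\ge(\sqrt3-\sqrt2)\sqrt{K/(3k)}$. The event $K\le R<3K$ has probability $\psi(K)-\psi(3K)$. So (9) and $K\le k$ give

$$I:=\mathbb E\,w(R)-\mathbb E\,w(R-K)\ge(\sqrt3-\sqrt2)\Big[\Big(1-\frac A3\Big)q-\frac{A^2\eta}{\sqrt3}\Big]\ge\frac q5-\frac\eta4 .$$

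Eliminating $q$ yields

$$\mathbb E\,w(R)\le I+\tfrac74\big(5I+\tfrac54\eta\big)+\tfrac54\eta\le10I+4\eta.\qquad\square$$

*Proof (Lemma 3.6).* Put $T_0:=D$ and $d_j:=2\log(m_{j-1}/m_j)$. Fix $1\le i\le l$. We have $w(T_l)\le w(T_{i-1})$, and $T_{i-1}$ is independent of $\xi_i,\dots,\xi_l$. Jensen's inequality, under the measure with density $w(T_l)/m_l$, gives

$$\exp\Big(\sum_{j=i}^l\beta_{jl}^2\Big)\le\frac1{m_l}\,\mathbb E\Big[w(T_l)\exp\Big(-\sum_{j=i}^l\beta_{jl}\xi_j\Big)\Big]\le\frac{m_{i-1}}{m_l}\prod_{j=i}^l\cosh\beta_{jl}.$$

Since $\cosh t\le e^{t^2/2}$,

$$\sum_{j=i}^l\beta_{jl}^2\le\sum_{j=i}^ld_j. \tag{10}$$

The case $i=1$, $l=N$ proves the first inequality, because $m_0\le1$.

For the second, let $\omega_l:=\Delta_lm_l$ and $\Omega_j:=\sum_{l\ge j}\omega_l>0$. Then $\beta_j=\sum_{l\ge j}\omega_l\beta_{jl}/\Omega_j$. The sequence $1/\Omega_j$ is positive and nondecreasing, so $1/\Omega_j=\sum_{i\le j}\lambda_i$ with all $\lambda_i\ge0$. Multiplying (10) by $\lambda_i$ and summing over $i\le l$ gives

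$$\sum_{j\le l}\frac{\beta_{jl}^2}{\Omega_j}\le\sum_{j\le l}\frac{d_j}{\Omega_j}.$$

By convexity of the square,

$$\sum_j\beta_j^2\le\sum_l\omega_l\sum_{j\le l}\frac{\beta_{jl}^2}{\Omega_j}\le\sum_l\omega_l\sum_{j\le l}\frac{d_j}{\Omega_j}=\sum_jd_j\le2\log\frac1{m_N}.\qquad\square$$

*Proof (Proposition 3.10).* We have $\mathbb P(\nu=N-1)\ge\frac12\mathbb P(\nu=N)$, so $\mathbb P(\nu<N)\ge\frac13$. Each supplier therefore loses with probability at least $1/(3N)$. A loser that deviates to $x>0$ earns an expected margin of at most

$$\Delta\,\mathbb P(D>S_N\mid j\text{ loses})\le3N\rho\Delta\le F_j .$$

Its expected profit is nonpositive, so it does not gain. The winners' problems are unchanged. □

**Remark 2.** *Geometric weights on a chain of states that a player cannot distinguish are a familiar device from the electronic mail game [13]. In Theorem 3.4 the states are numbers of rivals, and the critical ratio $2$ comes from the doubling deviation.*
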